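# What Pareto Robust Optimality Rules Out in Allocation with Costly Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal assigns one good without money, can verify at a cost the value that each agent would create, and maximizes her worst-case expected payoff. Bayrak, Koçyiğit, Kuhn and Pınar exhibit Pareto robustly optimal favored-agent mechanisms for three ambiguity sets. We ask which other robustly optimal mechanisms have this property, and whether lotteries preserve it. Two forms of waste are easily excluded, and we determine when nothing else is. For Markov ambiguity sets with independent types and moderate costs, absence of waste characterizes Pareto robust optimality, given a tie-breaking convention. For Markov ambiguity sets with a unique leading agent, and outside one knife-edge case, it does so if and only if no three agents form an explicit *critical triple*. This is also exactly when the Pareto robustly optimal mechanisms form a convex set. For support-only ambiguity sets with a unique leading agent, the same dichotomy holds under the tie-breaking convention if at least three other agents can beat his threshold.

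## 1. Introduction

A principal ("she") must hand a good to one of several agents, all of whom want it. Each agent ("he") privately knows his type, which is the value she obtains by choosing him. Payments are unavailable, but she can inspect a report at a cost. Ben-Porath et al. [2] show that a favored-agent mechanism is optimal when the types are independent with known distributions. Such a mechanism gives the good to a designated agent without inspection, unless a rival's type net of inspection cost beats a threshold.

Bayrak et al. [1] let the principal maximize her worst-case expected payoff over an ambiguity set. Many mechanisms attain the optimum, so they also require Pareto robust optimality [7]: no feasible mechanism should do at least as well under all admissible distributions and better under one. For each of three ambiguity sets they construct a favored-agent mechanism that passes this test.

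This leaves open how demanding the test is. Does it lead the principal to favored-agent mechanisms? If she tosses a coin between two mechanisms that pass it, does the result pass it too?

Two necessary conditions are elementary. First, each agent should receive the good without inspection with a probability that depends only on the others' reports. We call this probability his *waiver*. The remaining probability should go, with inspection, to an agent of highest net type. Second, no waiver should be granted to an agent whose type cannot exceed the best rival net type. Under independence, the same applies to his expected type. We call mechanisms with these properties *frugal waiver mechanisms*.

We find that these conditions are often sufficient. The waivers can then depend on the rivals' reports in any way compatible with robust optimality, without monotonicity or threshold structure. Our results concern *regular* mechanisms, which resolve a tie at the threshold as in [1]. This is no restriction for Markov ambiguity sets without independence. Domination is always tested against all feasible mechanisms.

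Our contributions are as follows.

- (i) For support-only ambiguity sets with a unique leading agent and no critical triple, a regular optimal mechanism is Pareto robustly optimal if and only if it is a frugal waiver mechanism. If a critical triple exists and at least three agents other than the leader can beat the threshold, a lottery over two Pareto robustly optimal mechanisms can be dominated.
- (ii) For Markov ambiguity sets with a unique leading agent, where no agent's highest net type equals the threshold, three properties are equivalent: absence of a critical triple, validity of the above description, and convexity of the set of Pareto robustly optimal mechanisms.
- (iii) For Markov ambiguity sets with independent types, the description holds whenever each inspection cost is at most the gap between the agent's highest type and his highest expected type. The agents may be identical.

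The main tool is a family of correlated priors under which the principal is indifferent to every discretionary waiver. These priors are mixtures of admissible product distributions. A mechanism that never loses against the candidate therefore cannot gain against it either.

*Literature Review.* The closest work is [1], whose model we use throughout. It certifies particular deterministic mechanisms by spatial induction, which propagates allocation probabilities of zero and one through the incentive constraints. We adapt that technique to mechanisms in which only one agent has discretionary waivers, and use the priors above for the general case. Our reduction to waivers is the ex-post version of a reduction in [2]. Chen et al. [3] also derive robustly optimal mechanisms from mean information. Hu and Li [6] characterize all Bayesian optimal mechanisms for goods of different qualities and known independent priors.

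Iancu and Trichakis [7] introduce Pareto robust optimality for linear problems and note that the solution set need not be convex. Certifying undominatedness by a positive prior is a classical idea [7, 12]. What is new here is the construction of priors that certify a whole class of mechanisms at once. Mishra and Patil [10] describe the undominated mechanisms in monopoly regulation, and [4, 8] study other refinements of worst-case optimality. Waiver rules are impartial selection rules in the sense of [5], and Example 1 borrows the jury idea of Niemeyer and Preusser [11].

Section 2 presents the model and the general conditions. Sections 3–5 treat the three ambiguity sets, Section 6 gives a numerical example, and Section 7 concludes. The proofs are in the appendix.

*Notation.* We write $t_{-i}$ for the vector $t$ without its $i$th entry, $\delta_\tau$ for the unit mass at $\tau$, and $x^\pm=\max\{\pm x,0\}$. Arguments of functions are dropped when they are clear.

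## 2. Problem Statement and Preliminaries

There are $I\ge2$ agents. Agent $i$ has type $t_i\in\mathcal T_i=[\underline t_i,\overline t_i]$, where $0\le\underline t_i<\overline t_i<\infty$, and inspection cost $c_i>0$. Put $\mathcal T=\prod_i\mathcal T_i$. A feasible mechanism consists of Borel functions $p_i,q_i:\mathcal T\to[0,1]$ satisfying

$$q_i(t)\le p_i(t),\qquad \sum_i p_i(t)\le1,\qquad p_i(t)\ge p_i(t_i',t_{-i})-q_i(t_i',t_{-i})$$

for all $i$, $t$ and $t_i'$. Agent $i$ receives the good with probability $p_i$, and he receives it after inspection with probability $q_i$. The last inequality is ex-post incentive compatibility. The principal's payoff is $U(t)=\sum_i(p_i(t)t_i-q_i(t)c_i)$. A mechanism is *optimal* if it maximizes $\inf_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[U]$.

**Definition 1 (Pareto Robust Optimality).** A mechanism with payoff $U'$ *weakly dominates* one with payoff $U$ if $\mathbb E_{\mathbb P}[U']\ge\mathbb E_{\mathbb P}[U]$ for all $\mathbb P\in\mathcal P$. It *dominates* it if one of these inequalities is also strict. An optimal mechanism that no feasible mechanism dominates is *Pareto robustly optimal*.

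We consider the three ambiguity sets of [1].

- In case S (support-only), $\mathcal P$ contains all distributions on $\mathcal T$.
- In case M (Markov), it contains those with $\mathbb E[t_i]\in[\underline\mu_i,\overline\mu_i]$ for all $i$, where $\underline t_i<\underline\mu_i<\overline\mu_i<\overline t_i$.
- In case MI, the types must also be mutually independent.

The optimal value is $\max_i\underline t_i$ in case S and $\max_i\underline\mu_i$ in the other cases [1, Propositions 2–4]. The agents attaining this maximum are the *leaders*. They form a set $\mathcal L$, and we label the agents so that $1\in\mathcal L$. The following notation lets us treat the cases together.

| Case | Threshold $\nu^\star$ | High values $H$ | Interval $[a_i,b_i]$ |
|---|---|---|---|
| S | $\underline t_1$ | $(\nu^\star,\infty)$ | $[\underline t_i,\overline t_i]$ |
| M | $\overline t_1$ | $[\nu^\star,\infty)$ | $[\underline t_i,\overline t_i]$ |
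| MI | $\underline\mu_1$ | $(\nu^\star,\infty)$ | $[\underline\mu_i,\overline\mu_i]$ |

Agent $i$'s *net type* is $y_i=t_i-c_i$, and his highest net type is $h_i=\overline t_i-c_i$. Set

$$m(t)=\max_j y_j^+,\qquad m_i(t_{-i})=\max_{j\ne i}y_j^+ .$$

A scenario $t$ is *high* if $m(t)\in H$ and *low* otherwise. The next assumption is in force throughout.

**Assumption 1.** In case S, $\mathcal L=\{1\}$. In case M, $\mathcal L=\{1\}$ and $h_i\ne\overline t_1$ for all $i$. In case MI, $c_i\le\overline t_i-\overline\mu_i$ for all $i$.

In each case $\nu^\star>0$ and $\underline t_i\le a_i\notin H$ for all $i$. Moreover, $a_i<\nu^\star$ for $i\notin\mathcal L$.

**Definition 2 (Waiver Mechanism).** A *waiver rule* is a tuple $\varphi$ of Borel functions $\varphi_i(t_{-i})\ge0$ with $\sum_i\varphi_i\le1$ on $\mathcal T$. A feasible mechanism is a *waiver mechanism* with rule $\varphi$ if, in every scenario,

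$$p_i-q_i=\varphi_i\ \text{ for all } i,\qquad \sum_iq_iy_i=\Big(1-\sum_i\varphi_i\Big)m .$$

Every waiver rule has such a mechanism. The residual probability goes, with inspection, to the first agent of highest net type, and is withheld if all net types are negative. The payoff is

$$U_\varphi(t)=m(t)+\sum_i\varphi_i(t_{-i})\,\big(t_i-m(t)\big).\tag{1}$$

Since it depends only on $\varphi$, we apply the terms of Definition 1 to rules as well. The favored-agent mechanisms of [1, Theorems 2, 4 and 6] have the rule $\varphi^\star$ with $\varphi_1^\star=\mathbb 1_{m_1\notin H}$ and $\varphi_i^\star=0$ for $i\ne1$.

**Lemma 1.** *Every feasible mechanism admits a waiver rule $\varphi$ with $p_i-q_i\le\varphi_i\le p_i$. This rule satisfies $U\le U_\varphi$, with equality everywhere only if the mechanism is a waiver mechanism with rule $\varphi$.*

**Definition 3 (Frugality).** A waiver rule or mechanism is *frugal* if $\varphi_i(t_{-i})=0$ whenever $m_i(t_{-i})\ge b_i$.

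**Proposition 1.** *Every waiver rule $\varphi$ is weakly dominated by its truncation $(\varphi_i\mathbb 1_{m_i<b_i})_i$. Every Pareto robustly optimal mechanism is a frugal waiver mechanism.*

**Definition 4 (Regularity).** A mechanism is *regular* if, in every low scenario,

$$\sum_{i\in\mathcal L}\big(p_i(t)-q_i(t)\big)=1.\tag{2}$$

**Lemma 2.**

- *(i) In case M, a mechanism is optimal if and only if $U(t)\ge t_1$ for all $t$. In cases S and M, weak dominance between optimal mechanisms is the pointwise order of their payoffs.*
- *(ii) Every optimal waiver mechanism satisfies (2) whenever $m(t)<\nu^\star$.*
- *(iii) If a rule $\varphi'$ weakly dominates a regular optimal rule $\varphi$, then $\varphi'$ is regular and $U_{\varphi'}=U_\varphi$ in all low scenarios.*

By Proposition 1 and Lemma 2(ii), Pareto robustly optimal mechanisms are automatically regular in case M. In the other cases, regularity only adds (2) on the tie set $\{m=\nu^\star\}$.

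Our general sufficient condition is close to the necessary one.

**Proposition 2.** *A regular, frugal and optimal rule $\varphi$ is Pareto robustly optimal if either of the following holds.*

- *(a) For every $i$, we have $\varphi_i=0$ whenever $m_i\in H$ and $m_i>h_i$.*
- *(b) We are in case S or M, and for all agents $i$ but one we have $\varphi_i=0$ whenever $m_i\in H$.*

To see the idea behind (a), suppose that agent $i$ faces the rival net type $\nu$. By (1), a waiver earns $t_i-\nu$ if $y_i\le\nu$ and earns $c_i$ otherwise. We choose independent types with $\mathbb E[t_i\mid y_i\le\nu]=\nu$ at each of finitely many levels $\nu$, so that the first effect averages to zero. Discounting the scenarios geometrically in the level of $m$ makes the second effect small. A perturbation of the marginals then cancels it exactly, at all levels simultaneously.

The next result shows how much freedom regular, frugal and optimal rules have. Call $(i,t_{-i})$ *open* if $m_i<b_i$ and $y_r\in H$ for some $r\notin\{1,i\}$.

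**Proposition 3.** *Let $\psi_i(t_{-i})$ be Borel functions with $0\le\psi_i\le(1-\nu^\star/m_i)/I$ at open pairs and $\psi_i=0$ elsewhere. Then $\varphi^\star+\psi$ is a regular, frugal and optimal waiver rule.*

In any lottery over favored-agent mechanisms, $\varphi_i$ is nonincreasing in $m_i$. The rules of Proposition 3 need not have this property.

## 3. Support-Only Ambiguity Sets

In cases S and M, frugality and condition (a) of Proposition 2 differ only when $h_i<m_i<\overline t_i$. The following configuration governs whether this difference matters.

**Definition 5 (Critical Triple).** Three distinct agents $(j,\ell,r)$ form a *critical triple* if

$$h_\ell<h_j<\overline t_\ell,\qquad h_r\ge h_\ell,\qquad \min\{h_j,h_r\}>\nu^\star .$$

There is no critical triple if $I=2$, or if all $h_i$ coincide. There is also none if the $\overline t_i$ are distinct and no cost exceeds the smallest distance between two of them.

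A tuple $d$ of real functions $d_i(t_{-i})$ is an *admissible direction* if $d_i=0$ unless $m_i\in H$ and $m_i<\overline t_i$, and if its *gain*

$$D(t)=\sum_id_i(t_{-i})\,\big(t_i-m(t)\big)\tag{3}$$

is nonnegative on $\mathcal T$.

**Lemma 3.** *In cases S and M, if there is no critical triple, then every admissible direction has gain $D\equiv0$.*

**Theorem 1.** *Consider case S under Assumption 1.*

- *(i) If there is no critical triple, a regular optimal mechanism is Pareto robustly optimal if and only if it is a frugal waiver mechanism. These mechanisms form a convex set, and every regular optimal mechanism is weakly dominated by one of them.*
- *(ii) Suppose that $(j,\ell,r)$ is critical and that $h_i>\nu^\star$ for some $i\notin\{1,j,\ell\}$. Then there are two regular Pareto robustly optimal mechanisms whose average is dominated, although it is a regular, optimal and frugal waiver mechanism.*

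The additional hypothesis in (ii) is automatic if $r\ne1$, or if at least three agents other than the leader have $h_i>\nu^\star$.

The mechanisms in (ii) combine two bets. Let agent $r$ hold the net type $\nu\in[h_\ell,h_j)$, and let no agent other than $j$ exceed it. Then $m=\max\{\nu,y_j\}$ does not depend on $t_\ell$. The direction $d_j=t_\ell-\nu$, $d_\ell=-(t_j-m)$ has gain

$$(t_\ell-\nu)(t_j-m)-(t_j-m)(t_\ell-m)=c_j\,(y_j-\nu)^+.\tag{4}$$

Each bet alone can lose, but together they cannot. The inequality $h_j<\overline t_\ell$ keeps the second bet compatible with frugality.

## 4. Markov Ambiguity Sets

In case M, the leader belongs to no critical triple because $h_1<\overline t_1=\nu^\star$. Regularity is also automatic, and we obtain an exact dichotomy.

**Theorem 2.** *In case M under Assumption 1, the following are equivalent.*

- *(a) There is no critical triple.*
- *(b) The Pareto robustly optimal mechanisms are exactly the frugal waiver mechanisms with $U(t)\ge t_1$ for all $t$.*
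- *(c) The set of Pareto robustly optimal mechanisms is convex.*

*Under these conditions, every optimal mechanism is weakly dominated by a Pareto robustly optimal one.*

In particular, (b) and (c) hold whenever $I\le3$. We can also say exactly when the refinement singles out the mechanism of [1].

**Corollary 1.** *In case M under Assumption 1, all Pareto robustly optimal mechanisms have payoff $U_{\varphi^\star}$ if and only if there are no distinct agents $i,r\ne1$ with $\overline t_i>\overline t_1$ and $h_r>\overline t_1$.*

## 5. Markov Ambiguity Sets with Independent Types

Under independence, a dominating mechanism may lose in some scenarios, so pointwise comparisons no longer suffice. However, frugality is now more restrictive, and Assumption 1 gives $b_i\le h_i$. The gap between Propositions 1 and 2 therefore closes.

**Theorem 3.** *In case MI, suppose that $c_i\le\overline t_i-\overline\mu_i$ for all $i$. A regular optimal mechanism is Pareto robustly optimal if and only if it is a frugal waiver mechanism. These mechanisms form a convex set, and every regular optimal mechanism is weakly dominated by one of them.*

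Thus all rules in Proposition 3 are Pareto robustly optimal. If there are several leaders, so is every lottery over the corresponding mechanisms of [1, Theorem 6].

**Example 1.** Let agents 1 and 2 be leaders, and let agent 3 decide which of them is favored. For any Borel set $E\subseteq\mathcal T_3$, put

$$\varphi_1=\mathbb 1_{t_3\in E}\,\mathbb 1_{m_1\le\nu^\star},\qquad\varphi_2=\mathbb 1_{t_3\notin E}\,\mathbb 1_{m_2\le\nu^\star},$$

and grant no other waivers. This rule is regular and frugal. It is optimal because a leader's expected type is at least $\nu^\star$, and inspection occurs only when $m>\nu^\star$. Under the cost condition of Theorem 3, it is Pareto robustly optimal for every $E$.

## 6. Numerical Illustration

Take case S with $\mathcal T_1=[1,10]$, $\mathcal T_2=\mathcal T_3=[0,10]$ and $c=(1,4,1)$. Then $h=(9,6,9)$, and $(1,2,3)$ is critical. We modify $\varphi^\star$ only when $t_3=7$.

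- Rule A sets $\varphi_1=(6-t_2)^+/10$.
- Rule B sets $\varphi_2=\min\{(t_1-6)^+,1\}/10$.
- Rule C sets $\varphi_1=(t_2-6)^+/20$ and $\varphi_2=(6-t_1)^+/20$.

The modified payoffs are at least $0.4\cdot6>1$, so all three rules are optimal. Rules A and B are Pareto robustly optimal by Proposition 2(b). The payoffs at the corners are as follows.

| $(t_1,t_2)$ | A | B | Average of A and B | C |
|---|---|---|---|---|
| $(1,0)$ | 3 | 6 | 4.5 | 4.5 |
| $(1,10)$ | 6 | 6 | 6 | 6 |
| $(10,0)$ | 9.6 | 8.1 | 8.85 | 9 |
| $(10,10)$ | 9 | 9.1 | 9.05 | 9.2 |

By (4), rule C beats the average by $(t_1-7)^+/20$ on the entire plane $t_3=7$. If $c_2$ is lowered to 1, no triple is critical, and Theorem 1(i) excludes such examples among regular mechanisms.

## 7. Conclusions

Under the conditions of Theorems 1(i), 2(a) and 3, Pareto robust optimality removes only two elementary forms of waste from regular optimal mechanisms. It is then preserved by lotteries, and Lemma 1 followed by truncation attains it. A preference for favored-agent mechanisms must in general rest on something else, such as simplicity.

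Some cases are not settled here. When a critical triple exists, Propositions 1 and 2 bound the solution set from both sides but do not determine it. In case S, we do not decide convexity when critical triples exist but all of them violate the additional hypothesis of Theorem 1(ii). We also do not classify irregular mechanisms, or instances outside Assumption 1.

## Appendix. Proofs

Let $\mathcal Q$ be the set of finitely supported product distributions on $\mathcal T$ whose means lie in $\prod_i[a_i,b_i]$. Call a member *interior* if its means lie in $\prod_i(a_i,b_i)$.

For $t\in\mathcal T$ and $s$ in the interior of $\mathcal T$, let $\mathbb Q(t,s)$ be the product distribution whose $i$th marginal puts mass $\alpha$ on $t_i$ and mass $1-\alpha$ on $(s_i-\alpha t_i)/(1-\alpha)$. Here $\alpha>0$ is as small as needed. This distribution has mean $s$ and an atom at $t$, and the second point of each marginal is close to $s_i$. In particular, in all three cases every scenario is an atom of some member of $\mathcal P$.

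**Lemma 4.** *Suppose that $\mathbb E_{\mathbb Q}[f]\ge0$ for all $\mathbb Q\in\mathcal Q$, and that $\mathbb E_{\mathbb P}[f]=0$ for an interior $\mathbb P\in\mathcal Q$. Then $f=0$ on the support of $\mathbb P$.*

*Proof.* For $t$ in the support, let $F_t(\alpha)$ be the expectation of $f$ under $\bigotimes_i((1-\alpha)\mathbb P_i+\alpha\delta_{t_i})$. For small $\alpha>0$, all $F_t(\alpha)$ are nonnegative. Their average over $t\sim\mathbb P$ is $\mathbb E_{\mathbb P}[f]=0$, so each vanishes. As $F_t$ is a polynomial, $f(t)=F_t(1)=0$. ∎

**Proof of Lemma 1.** Fix $i$. For rational $x\in[0,1]$, consider the analytic sets

$$\{t_{-i}:p_i(t)-q_i(t)>x\text{ for some }t_i\},\qquad\{t_{-i}:p_i(t)\le x\text{ for some }t_i\}.$$

They are disjoint by incentive compatibility. Disjoint analytic subsets of a Polish space can be separated by a Borel set [9, Theorem 14.7]. Let $C_x$ be Borel, contain the first set and avoid the second. Then $\varphi_i=\sup_xx\mathbb 1_{C_x}$ is Borel and lies between $p_i-q_i$ and $p_i$. Hence $\varphi$ is a waiver rule, and

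$$U=\sum_i\varphi_it_i+\sum_i(p_i-\varphi_i)y_i-\sum_i(\varphi_i-p_i+q_i)c_i\le\sum_i\varphi_it_i+\Big(1-\sum_i\varphi_i\Big)m .$$

Equality forces both conditions of Definition 2. ∎

**Proof of Proposition 1.** Every scenario is an atom of some member of $\mathcal P$. Lemma 1 thus shows that only waiver mechanisms can be undominated. Truncation changes the payoff by

$$\sum_i\varphi_i\mathbb 1_{m_i\ge b_i}(m-t_i)\ \ge\ \sum_i\varphi_i\mathbb 1_{m_i\ge b_i}(b_i-t_i).$$

In cases S and M, the right side is nonnegative, and it is positive somewhere unless $\varphi$ is frugal. In case MI, its expectation is $\sum_i\mathbb E[\varphi_i\mathbb 1_{m_i\ge b_i}](\overline\mu_i-\mathbb E[t_i])\ge0$. If frugality fails at $t$, this is positive under an interior $\mathbb Q(t,s)$. ∎

**Proof of Lemma 2.** (i) Case S is immediate from Dirac distributions. In case M, the bound $U\ge t_1$ implies optimality. For the converse we use the two-point distributions of [1, Lemma 3].

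Given $t$, put $\hat t=(\underline\mu-\alpha t)/(1-\alpha)$. For small $\alpha>0$, we have $\hat t\in\mathcal T$ and $\hat t_1=\max_i\hat t_i$, so $U(\hat t)\le\hat t_1$. The distribution $\alpha\delta_t+(1-\alpha)\delta_{\hat t}$ has mean $\underline\mu$, so optimality forces $U(t)\ge t_1$. As this holds in every scenario, all optimal mechanisms earn exactly $\hat t_1$ at $\hat t$. Comparing two of them under this distribution therefore compares their payoffs at $t$.

(ii) For a product distribution with means $\mu_i$ and any real $\theta$, equation (1) gives

$$\theta-\mathbb E[U_\varphi]=\sum_i(\theta-\mu_i)\,\mathbb E[\varphi_i]+\mathbb E\Big[(\theta-m)\Big(1-\sum_i\varphi_i\Big)\Big].\tag{5}$$

Suppose that the leaders have mean $\theta$, that all other means are smaller, and that $m<\theta$ on the support, which is finite. Then (5) yields $\mathbb E[U_\varphi]\le\theta$, with equality exactly when (2) holds on the support.

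Let $m(t)<\nu^\star$, and apply this observation with $\theta=\nu^\star$. In case MI, use $\mathbb Q(t,\underline\mu)\in\mathcal P$. In cases S and M, use $\mathbb Q(t,s)$ with $s_i<\nu^\star$ for $i\ne1$, and replace its first marginal by $\delta_{\nu^\star}$. This replacement is harmless because $\varphi_1$ does not depend on $t_1$. In each case optimality, together with (i) in case M, gives $\mathbb E[U_\varphi]\ge\nu^\star$. Hence (2) holds at $t$.

(iii) The rule $\varphi'$ is optimal. By (i), or by $\mathcal Q\subseteq\mathcal P$ in case MI,

$$\mathbb E_{\mathbb Q}[U_{\varphi'}-U_\varphi]\ge0\qquad\text{for all }\mathbb Q\in\mathcal Q.\tag{6}$$

In case M, the claim follows from (ii). In the other cases, let $t$ be low and choose $\theta$ with $\nu^\star<\theta<\min\{b_i,\nu^\star+c_i\}$ for all leaders $i$. Put $s_i=\theta$ for the leaders, and choose $s_i\in(a_i,\min\{b_i,\nu^\star\})$ for the others.

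The distribution $\mathbb Q(t,s)$ is interior and supported on low scenarios. Under it, (5) gives $\mathbb E[U_\varphi]=\theta\ge\mathbb E[U_{\varphi'}]$. By (6), equality holds. Thus $\varphi'$ satisfies (2) at $t$, and Lemma 4 gives $U_{\varphi'}(t)=U_\varphi(t)$. ∎

We record two consequences for later use.

**(F1)** Passing from a regular mechanism to its rule from Lemma 1, and then to the truncation, preserves regularity. Indeed, $m_i\notin H$ implies $m_i<b_i$ for every leader $i$.

**(F2)** Suppose that $m_i(t_{-i})\notin H$, so that $(\underline t_i,t_{-i})$ is low. A regular rule then has $\varphi_i(t_{-i})=0$ if $i\notin\mathcal L$, and $\varphi_i(t_{-i})=1$ if $\mathcal L=\{i\}$.

**Proof of Proposition 2.** By Lemma 1 and Proposition 1, it suffices to consider a frugal rule $\varphi'$ that weakly dominates $\varphi$ and to show that its payoff equals $U_\varphi$. Put $d=\varphi'-\varphi$. The payoff difference is the function $D$ in (3), and it satisfies (6). By Lemma 2(iii),

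$$\sum_id_i=0\quad\text{and}\quad D=0\qquad\text{in all low scenarios.}\tag{7}$$

*Condition (a).* Fix a high scenario $t^\circ$. We show that $D(t^\circ)=0$.

**Step 1 (Levels).** Let $\nu_1<\dots<\nu_K$ list the net types of $t^\circ$ that lie in $H$. If there are several leaders, also include one number from $(\nu^\star,\min_{i\in\mathcal L}\overline\mu_i)$. Let $k_i$ count the levels with $\nu_k<b_i$ and $\nu_k\le h_i$. If there are several leaders, each has $k_i\ge1$ by Assumption 1.

Consider a profile $t_{-i}$ whose net types are all levels or lie outside $H$. We claim that

$$\max\{m_i,\nu_1\}=\nu_k\text{ with }k>k_i\quad\Longrightarrow\quad d_i(t_{-i})\ge0.\tag{8}$$

If $m_i=\nu_k$, then $\varphi_i=0$ by frugality or by (a). Otherwise $m_i\notin H$, $k=1$ and $k_i=0$. Then $i$ is not one of several leaders, and $d_i=0$ by (F2).

**Step 2 (Marginals).** Choose $s_i\in(a_i,b_i)$ with $s_i<\nu_1$ and $s_i-c_i<\nu^\star$. For $\varepsilon\ge0$ and unknown masses $x_{ik}$, set

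$$\pi_i=\delta_{s_i}+\varepsilon\delta_{t_i^\circ}+\sum_{k\le k_i}x_{ik}\,\delta_{\nu_k+c_i},$$

$$\Gamma_{ik}=\int_{\tau\le\nu_k+c_i}(\tau-\nu_k)\,\pi_i(\mathrm d\tau)+c_i\sum_{n>k}\varepsilon^{n-k}\,\pi_i(\{\nu_n+c_i\}).$$

All atoms lie in $\mathcal T_i$. The equations $\Gamma_{ik}=0$, $k\le k_i$, form a square linear system in the $x_{ik}$. At $\varepsilon=0$, it is triangular with diagonal entries $c_i$. Reading $\nu_0$ as $s_i$, its solution is

$$x_{ik}=\frac{\nu_k-\nu_{k-1}}{c_i}\Big(1+\sum_{n<k}x_{in}\Big)>0.$$

For this solution, the mean of $\pi_i$ conditional on $y_i\le\nu_k$ is $\nu_{\min\{k,k_i\}}\in(a_i,b_i)$. In particular, $\Gamma_{ik}<0$ for $k>k_i$.

By continuity, we can fix $\varepsilon\in(0,1)$ such that, for every $i$, the system has a positive solution, all these conditional means lie in $(a_i,b_i)$, and $\Gamma_{ik}<0$ for $k>k_i$. Let $\pi=\bigotimes_i\pi_i$, and let $\mathbb P^k$ be its normalized restriction to $\{m\le\nu_k\}$. Each $\mathbb P^k$ is an interior member of $\mathcal Q$.

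**Step 3 (Cancellation).** On the support of $\pi$, put $\hat m=\max\{m,\nu_1\}$, and put $w=\varepsilon^k$ where $\hat m=\nu_k$. By (7), $D=\sum_id_i(t_i-\hat m)$ there.

Fix $t_{-i}$ with $\max\{m_i,\nu_1\}=\nu_k$. Splitting the integral at $y_i=\nu_k$ gives

$$\int w(t)\,\big(t_i-\hat m(t)\big)\,\pi_i(\mathrm dt_i)=\varepsilon^k\,\Gamma_{ik}.$$

Step 2 and (8) show that $d_i(t_{-i})\Gamma_{ik}\le0$. Hence $\int wD\,\mathrm d\pi\le0$.

On the other hand, $w$ is a combination of the indicators $\mathbb 1_{m\le\nu_k}$, $k=1,\dots,K$, with positive coefficients. So $\int wD\,\mathrm d\pi$ is a positive combination of the numbers $\mathbb E_{\mathbb P^k}[D]$, which are nonnegative by (6). Thus $\mathbb E_{\mathbb P^K}[D]=0$, and Lemma 4 gives $D(t^\circ)=0$.

*Condition (b).* By Lemma 2, (F2) and the frugality of both rules, $d$ is an admissible direction. If $\ell$ is the exceptional agent, then $d_i\ge0$ for $i\ne\ell$. Following the idea of spatial induction [1], we show that all $d_i$ vanish at $t$ by induction on the number of agents $i\ne\ell$ with $t_i>\underline t_i$.

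Fix $t_{-\ell}$ and let $t_\ell$ vary. If $i\ne\ell$ and $t_i>\underline t_i$, the induction hypothesis at $(\underline t_i,t_{-i})$ gives $d_i=0$. If $i\ne\ell$ and $t_i=\underline t_i$, then $d_i(t_i-m)\le0$, strictly unless $d_i=0$. Hence $d_\ell(t_{-\ell})(t_\ell-m)\ge0$ for all $t_\ell$.

If $d_\ell\ne0$, then $\underline t_\ell<m_\ell<\overline t_\ell$, and $t_\ell-m=\min\{t_\ell-m_\ell,c_\ell\}$ takes both signs. This is impossible, so $d_\ell=0$. The inequality $D\ge0$ now forces the remaining $d_i$ to vanish. ∎

**Proof of Proposition 3.** If $m_1\notin H$, no pair is open at $t$, and agent 1 receives the good without inspection. If $m_1\in H$, then $\varphi^\star=0$ and $\sum_i\psi_i\le1-\nu^\star/m$. Since types are nonnegative, the payoff is then at least $\nu^\star$.

So $\varphi^\star+\psi$ is a regular and frugal waiver rule. Its payoff is at least $\underline t_1$ in case S and at least $t_1$ in case M. In case MI, its expected payoff conditional on $t_{-1}$ is at least $\underline\mu_1$. ∎

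**Proof of Lemma 3.** Under Assumption 1, $h_i\in H$ is equivalent to $h_i>\nu^\star$. Call $(j,\ell)$ *overlapping* if $h_j\in H$ and $h_\ell<h_j<\overline t_\ell$.

**Step 1 (No overlapping pair).** This step applies to any finite collection of agents with $\underline t_i\notin H$. In low scenarios $d=0$, so fix a high scenario $t^\circ$.

Let $\nu_1<\dots<\nu_K$ list the members of $H$ among all $y_i^\circ$ and all $h_i$. Put $A_k=\{i:h_i\ge\nu_k\}$ and $A_{K+1}=\emptyset$. Define a grid $G=\prod_iG_i$ by

$$G_i=\{\underline t_i,t_i^\circ,\overline t_i\}\cup\{\nu_k+c_i:i\in A_k\}.$$

Choose numbers $\max_i\underline t_i<\theta_1<\dots<\theta_K<\nu_1$. Let $\mathbb P_i^0$ have support $\{\tau\in G_i:\tau-c_i\notin H\}$ and mean below $\theta_1$. For $k\ge1$, define $\mathbb P_i^k$ as follows.

- If $i\in A_{k+1}$, mix $\mathbb P_i^{k-1}$ with $\delta_{\nu_k+c_i}$ to obtain mean $\theta_k$.
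- If $i\in A_k\setminus A_{k+1}$, mix them to obtain mean $\nu_k$.
- If $i\notin A_k$, take any distribution with support $G_i$, with mean $\nu_k$ if $\overline t_i>\nu_k$.

All mixing weights are positive, so $\mathbb P^k=\bigotimes_i\mathbb P_i^k$ has support $G\cap\{m\le\nu_k\}$. For $i\notin A_{k+1}$, the support of $\mathbb P_i^k$ is all of $G_i$.

For a grid profile $z$ of the agents outside $A_{k+1}$, define

$$\sigma_k(z)=\mathbb E_{\mathbb P^k}\Big[\sum_{i\in A_{k+1}}d_i\ \Big|\ z\Big].$$

We first show that $\sigma_k\ge0$. This is trivial if $A=A_{k+1}$ is empty. Otherwise let $\eta=\min_{i\in A}h_i>\nu_k$. Since no pair overlaps, each $i\notin A$ has $\overline t_i\le\eta$, and hence $d_i=0$ on $\{m=\eta\}$.

Fix $z$, and mix each $\mathbb P_i^k$, $i\in A$, with $\delta_{\eta+c_i}$ to obtain mean $\eta$. Under the resulting product distribution, $\sum_{i\in A}d_i(t_i-\eta)$ has mean zero. It equals $D\ge0$ on $\{m=\eta\}$. Its conditional mean on $\{m<\eta\}$ is $(\theta_k-\eta)\sigma_k(z)$, which must therefore be nonpositive. This proves $\sigma_k\ge0$.

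We now show by induction on $k$ that $\sigma_k\equiv0$ and that $D=0$ on $G\cap\{m=\nu_k\}$. Put

$$R=\sum_{i:\,\overline t_i>\nu_k}d_i\,(t_i-\nu_k).$$

We have $R=D$ on $\{m=\nu_k\}$. Under $\mathbb P^k$, independence gives $\mathbb E[R]=(\theta_k-\nu_k)\mathbb E[\sigma_k]$.

Next, $\mathbb E[R\mid m<\nu_k]=0$. For $k=1$, this holds because $d$ vanishes in low scenarios. For $k\ge2$, conditioning gives the agents in $A_k$ the marginals $\mathbb P_i^{k-1}$, with common mean $\theta_{k-1}$, and leaves the other marginals unchanged. The conditional mean is thus $\theta_{k-1}-\nu_k$ times an average of $\sigma_{k-1}$, which is zero by induction. Consequently,

$$\mathbb E_{\mathbb P^k}[D\,\mathbb 1_{m=\nu_k}]+(\nu_k-\theta_k)\,\mathbb E_{\mathbb P^k}[\sigma_k]=0.$$

Both integrands are nonnegative, so both vanish on the support. This completes the induction and gives $D(t^\circ)=0$.

**Step 2 (An overlapping pair $(j,\ell)$ with $h_\ell\notin H$).** Any third agent with $h_r\in H$ would complete a critical triple. Thus only $j$ can have a net type in $H$, and $d_j\equiv0$.

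Fix $t_j$ with $y_j\in H$. Then $D=\sum d_i(t_i-y_j)$, summed over the agents $i\ne j$ with $\overline t_i>y_j$. This has mean zero under any finitely supported product distribution of $t_{-j}$ that gives these agents mean $y_j$. Such a distribution can have an atom at any prescribed $t_{-j}$, so $D\equiv0$.

**Step 3 (An overlapping pair $(j,\ell)$ with $\nu:=h_\ell\in H$).** Let $J$ be the set of remaining agents. Each $r\in J$ has $h_r<\nu$, since $(j,\ell,r)$ is not critical. It also has $\overline t_r\le\nu$, since $(\ell,r,j)$ is not critical. So the terms of $J$ in (3) vanish when $m\ge\nu$. No pair within $J$ overlaps, because $j$ would complete a critical triple.

Shrinking $\mathcal T_j$ to $[\underline t_j,\nu+c_j]$ removes all overlapping pairs and keeps $d$ admissible. By Step 1, $D=0$ whenever $y_j\le\nu$. Evaluating this identity first at $y_j=\nu$ and then at $y_\ell=\nu$ yields a function $\gamma(t_J)$ with

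$$d_j=\gamma\,(t_\ell-\nu)\ \text{ for all }t_\ell,\qquad d_\ell=-\gamma\,(t_j-\nu)\ \text{ for }y_j\le\nu.$$

At $y_j=t_\ell=h_j$, we have $D=c_j\gamma(h_j-\nu)$. Hence $\gamma\ge0$.

Now freeze $t_\ell=\nu^\star$ and $t_j=\nu^\star+c_j/2$. Neither net type lies in $H$, and $m<\nu$. The identity $D=0$ becomes

$$\sum_{r\in J}d_r\,(t_r-m)=\gamma(t_J)\,\frac{c_j}{2}\,(\nu-m)\ge0.$$

Whenever $d_r\ne0$, both $m_r$ and $m$ are determined by the agents in $J$. The left side is therefore the gain of an admissible direction for $J$ alone. It vanishes by Step 1, or trivially if $J$ is empty. Thus $\gamma\equiv0$ and $d_j\equiv0$.

Finally, for $y_j>\nu$ we have $D=d_\ell\,(t_\ell-y_j)$. Since $\underline t_\ell<y_j<\overline t_\ell$, the second factor takes both signs as $t_\ell$ varies. Hence $d_\ell=0$ and $D=0$. ∎

**Proof of Theorem 1.** (i) Necessity is Proposition 1. Conversely, suppose that a regular, frugal and optimal rule $\varphi$ is dominated. By Lemma 1 and Proposition 1, it is dominated by a frugal rule $\varphi'$. By Lemma 2 and (F2), $\varphi'-\varphi$ is an admissible direction. Lemma 3 gives $U_{\varphi'}=U_\varphi$, a contradiction.

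Optimal mechanisms form a convex set, and Definitions 2–4 impose affine conditions on $(p,q)$. This proves convexity. The last assertion follows from Lemma 1, Proposition 1 and (F1).

(ii) Choose $\nu>\nu^\star$ with $h_\ell\le\nu<h_j$ and $\nu\le h_r$. Let $r'\notin\{1,j,\ell\}$ satisfy $h_{r'}>\nu^\star$, where $r'=r$ is allowed. Fix $y_r=\nu$ and $y_{r'}=\min\{h_{r'},\nu\}$. Give every further agent other than $j$ and $\ell$ his lowest type. Varying $(t_j,t_\ell)$ defines a plane $\Pi$.

On $\Pi$, we have $m_j=\nu$ and $\nu\le m_\ell=m\le h_j<\overline t_\ell$. So the pairs $(j,t_{-j})$ and $(\ell,t_{-\ell})$ are open. Put $f=t_\ell-\nu$ and $g=t_j-m=\min\{t_j-\nu,c_j\}$. Define three rules by adding the following waivers to $\varphi^\star$ on $\Pi$:

$$\text{A}:\ \psi_j=2\varepsilon f^-;\qquad\text{B}:\ \psi_\ell=2\varepsilon g^+;\qquad\text{C}:\ \psi_j=\varepsilon f^+,\ \ \psi_\ell=\varepsilon g^- .$$

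For small $\varepsilon>0$, Proposition 3 shows that these rules, and the average of A and B, are regular, frugal and optimal. Rules A and B are Pareto robustly optimal by Proposition 2(b).

Rule C differs from their average by $\varepsilon f$ for agent $j$ and by $-\varepsilon g$ for agent $\ell$. By (4), the payoff difference is $\varepsilon c_j(y_j-\nu)^+$ on $\Pi$ and zero elsewhere. Since $h_j>\nu$, the average is dominated. ∎

**Proof of Theorem 2.** The proof of Theorem 1 applies unchanged in case M. By Lemma 2, optimality means $U\ge t_1$, and all optimal waiver mechanisms are regular. Together with Proposition 1, part (i) of that proof shows that (a) implies (b). The set described in (b) is convex, so (b) implies (c).

If $(j,\ell,r)$ is critical, then $r\ne1$ because $h_1<\nu^\star$. Part (ii), with $r'=r$, shows that (c) fails. The final assertion follows from (b), Lemma 1 and Proposition 1. ∎

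**Proof of Corollary 1.** A Pareto robustly optimal rule is regular and frugal, so $\varphi_1=\varphi_1^\star$. Suppose that $\varphi_i(t_{-i})>0$ for some $i\ne1$. Then $\varphi_1=0$ at $(\underline t_i,t_{-i})$, so some $r\notin\{1,i\}$ has $y_r\ge\overline t_1$. Assumption 1 gives $h_r>\overline t_1$, and frugality gives $\overline t_i>\overline t_1$.

Conversely, given such $i$ and $r$, choose $y_r\in(\overline t_1,\min\{h_r,\overline t_i\})$ and give the other rivals of $i$ their lowest types. Add a small waiver for $i$ at this open pair. The resulting rule is Pareto robustly optimal by Propositions 3 and 2(b). Its payoff differs from $U_{\varphi^\star}$ at $t_i=\underline t_i$. ∎

**Proof of Theorem 3.** Since $b_i=\overline\mu_i\le h_i$, every frugal rule satisfies condition (a) of Proposition 2. The characterization follows from Propositions 1 and 2. The remaining assertions follow as in Theorem 1(i). ∎
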